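# The approximation threshold of the ϵ-indicator subset selection with three objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the ϵ-indicator subset selection, $k$ points of a nondominated set $A$ must be chosen so that the factor by which they fall short of a reference set $B$ is as small as possible. The problem is solvable in polynomial time for two objectives and is NP-hard for three. For three objectives and $B=A$, earlier work attains the value $(\epsilon^*)^9$, where $\epsilon^*$ is the optimum, and rules out exponents below $3/2$. We show that, unless P = NP, the threshold is 2. For every fixed $\delta>0$, we attain $(\epsilon^*)^{2+\delta}$ in polynomial time, provided that each point of $A$ is weakly dominated by a point of $B$. This includes the case $B=A$, for which we prove that every exponent below 2 is NP-hard to attain. Without the condition on $B$, every constant exponent is NP-hard to attain. An extension to implicitly given problems is also presented.

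*Keywords:* Multiobjective optimization, subset selection, ϵ-indicator, approximation algorithms, asymmetric $k$-center

## 1. Introduction

Methods for multiobjective optimization usually find more nondominated points than a population can hold or a decision maker can inspect. A *subset selection procedure* decides which $k$ of them to keep. The ϵ-indicator [1] is a natural criterion for this choice, since it bounds the loss in every objective with respect to every point of a reference set.

The biobjective case is well understood. Ponte et al. [2] reduce it to set covering problems with the consecutive ones property. Vaz et al. [3] prove that this approach is correct and make it faster, and Bringmann et al. [4] reach near-linear time. However, Vaz et al. also show that the consecutive ones property is lost with three objectives, and this case is NP-hard [5]. The same jump in complexity occurs for the hypervolume and the integral R2 indicators [6, 7].

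It is therefore natural to ask how close an efficient procedure can get to the optimal value $\epsilon^*$. Since the indicator is a ratio, guarantees take the form $(\epsilon^*)^\kappa$. For a set that serves as its own reference, Vassilvitskii and Yannakakis [8] relate the question to the asymmetric $k$-center problem, which admits an iterated-logarithm factor [9] but no constant factor unless P = NP [10]. Diakonikolas and Yannakakis [11] show that three objectives allow a constant exponent $\kappa\le 9$, and that $\kappa<3/2$ is NP-hard to attain. To our knowledge, these are the best published bounds.

This article determines the threshold for three objectives. If the reference set weakly dominates every point that can be selected, then every fixed exponent above 2 is attainable in polynomial time, and no exponent below 2 is attainable unless P = NP. Thus the problem has the same threshold as the *symmetric* $k$-center problem [12], although the asymmetry of the indicator is unbounded. We also show that the condition on the reference set cannot be dropped.

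The algorithm rests on two ideas. First, the region near a three-objective front has a layering such that any few consecutive layers can be cut along a few dominance chains. This replaces the consecutive ones property and lets us solve thin subproblems exactly. Second, splitting an instance into thin subproblems, as in the shifting technique of Baker [13], normally requires additional points, which the bound $k$ forbids. We split it so that the additional points are outnumbered by those saved when the tolerance is squared.

## 2. Notation and the algorithm

All objectives are maximized. We write $p\le q$ if $p^i\le q^i$ for every $i$, and say that $q$ *weakly dominates* $p$. If also $p\ne q$, then $q$ *dominates* $p$. A *chain* is a set that is totally ordered by $\le$. The unit vectors are $e_1,e_2,e_3$, and $\mathbf 1=(1,1,1)$.

Let $A$ and $B$ be nonempty subsets of $\mathbb Q^3_{>0}$ of sizes $n$ and $m$, each consisting of mutually nondominated points. For $A'\subseteq A$ and $1\le k\le n$, let

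$$
\epsilon(a,b)=\max_i \frac{b^i}{a^i},\qquad
I_\epsilon(A',B)=\max_{b\in B}\min_{a\in A'}\epsilon(a,b),\qquad
\epsilon^*=\min_{\substack{A'\subseteq A\\ |A'|=k}} I_\epsilon(A',B).
$$

An algorithm has *exponent* $\kappa\ge1$ if it always returns a $k$-subset $A'$ with $I_\epsilon(A',B)\le(\epsilon^*)^\kappa$. We say that $B$ *bounds* $A$ if each point of $A$ is weakly dominated by a point of $B$. This holds if $B=A$. It also holds if $A$ consists of feasible points of a problem and $B$ is the nondominated set of that problem, or a set of upper bounds that weakly dominates it.

**Theorem 2.1.** *Let $0<\delta\le1$. For three objectives and instances in which $B$ bounds $A$, there is a deterministic algorithm with exponent $2+\delta$. It performs $((m+n)/\delta)^{O(1/\delta^2)}$ arithmetic operations and runs in polynomial time for fixed $\delta$.*

**Theorem 2.2.** *Assume that P ≠ NP. For three objectives:*

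*(i) no polynomial-time algorithm has an exponent $\kappa<2$, even if $B=A$;*

*(ii) if $B$ need not bound $A$, no polynomial-time algorithm has a constant exponent, even if no point of $A$ dominates a point of $B$.*

The algorithm works on a rounded logarithmic scale. Fix $r=\lceil1/\delta\rceil$. A point $c\in\mathbb Z^3$ *$s$-covers* a point $x$ if $x\le c+s\mathbf 1$. A set $s$-covers another set if every point of the latter is $s$-covered by some point of the former. Note that if $c$ $r$-covers $u$ and $u$ $r$-covers $x$, then $c$ $2r$-covers $x$.

An *integer instance* consists of nonempty sets $C\subseteq X\subseteq\{0,\dots,U\}^3$ of *candidates* and *targets*, such that $C$ $r$-covers $X$ and no candidate dominates a target. The task is to $2r$-cover $X$ with no more candidates than are needed to $r$-cover it.

For a target $x$, let
$$
\mathrm{In}(x)=\{c\in C: c \text{ } r\text{-covers } x\}.
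$$
A pair $(x,c)$ is *capturing*, with *center* $c$, if $c\in\mathrm{In}(x)$ and $c$ $r$-covers every point of $\mathrm{In}(x)$. This is a variant of the center-capturing vertices of Panigrahy and Vishwanathan [9]. A family of capturing pairs is *free* if its sets $\mathrm{In}(x)$ are pairwise disjoint. The centers of a free family are distinct. They cost nothing in the following sense: any $r$-cover of $X$ has a point in each $\mathrm{In}(x)$, and the center $2r$-covers everything that this point $r$-covers.

We use two subproblems, defined for $T\subseteq X$:

- Cover$(T)$: find a smallest subset of $C$ that $2r$-covers $T$.
- FreeCover$(T)$: find a free family, with set of centers $F$, and a set $E\subseteq C$ such that $E\cup F$ $2r$-covers $T$ and $|E|$ is minimum. Each point of $E\cup F$ is required to $2r$-cover some point of $T$.

Let $D=8r+2$. In Section 4 we assign to each target $x$ an integer *layer* $\lambda(x)$, with the following properties.

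- **(L1)** If a candidate $c$ $2r$-covers a target $x$, then $|\lambda(c)-\lambda(x)|\le D$.
- **(L2)** If $T$ lies in $L$ consecutive layers, then both subproblems can be solved exactly in $(U+2r)^{O(r(L+r))}$ time.

For each of the at most $mn$ values $\rho=\epsilon(a,b)>1$, with $a\in A$ and $b\in B$, the algorithm performs four steps. The last two are repeated for each *shift* $j\in\{0,\dots,69\}$.

- Step 1 (*Rounding step*): Build an integer instance in which the factor $\rho$ corresponds to $r$ units (Section 4.1).
- Step 2 (*Layering step*): Compute $\lambda$, and put each target $x$ in the *band* of index $\lfloor\lambda(x)/(3D)\rfloor$.
- Step 3 (*Wall step*): Call a band a *wall* if its index is congruent to $j$ modulo 70. Solve FreeCover for each wall, and select all points of the resulting sets $E$ and $F$.
- Step 4 (*Strip step*): Call a maximal run of consecutive bands without a wall a *strip*. For each strip, solve Cover for those of its targets that were not $2r$-covered in Step 3, and select the resulting points.

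Bands may be empty. Each shift yields a set that $2r$-covers $X$. We keep the smallest of these sets and map it back to $A$. If it has at most $k$ points, we complete it arbitrarily to a $k$-subset. The output is the best $k$-subset found over all values of $\rho$.

## 3. Correctness

In this section we assume (L1) and show that some shift selects few enough points. Fix a smallest set $O\subseteq C$ that $r$-covers $X$. Call $o\in O$ *essential* if some target $x_o$ is $2r$-covered by $o$ and by no other point of $O$. Call it *redundant* otherwise, and let $R$ be the set of redundant points. Essential points will be free in Step 3, and redundant points will produce savings in Step 4.

**Proposition 3.1.** *The pairs $(x_o,o)$, with $o$ essential, form a free family.*

*Proof.* Some point of $O$ $r$-covers $x_o$, and it can only be $o$. Hence $o\in\mathrm{In}(x_o)$. Let $u\in\mathrm{In}(x_o)$. Since $C\subseteq X$, some point of $O$ $r$-covers $u$. Any such point $2r$-covers $x_o$, and so it equals $o$. Thus $o$ is the unique point of $O$ that $r$-covers $u$. This shows that the pair is capturing, and also that $u\notin\mathrm{In}(x_{o'})$ for every essential $o'\ne o$. □

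The next proof uses the familiar sparsity of the pairs that are cut out by octants; see [14, 15].

**Proposition 3.2.** *There is a set $Z\subseteq R$ with $|Z|\ge|R|/7$ such that $O\setminus Z$ $2r$-covers $X$.*

*Proof.* Sort $O$ by each of the three coordinates in increasing order, breaking ties arbitrarily. Call a subset of $O$ a *corner* if it is the intersection of three final segments, one from each order. The points of $O$ that $2r$-cover a given target form a corner. Removing from a corner its first point in the first order leaves a corner. Hence every corner with at least two points contains a corner with exactly two.

Consider the graph on $O$ whose edges are the two-point corners. In an edge $\{u,v\}$, one endpoint, say $u$, precedes the other in at least two orders. Choose two such orders and let $i$ be the remaining one. Among the points that follow $u$ in both chosen orders, $v$ is the last in order $i$, since a later one would also belong to the corner. Thus $u$ and $i$ determine the edge.

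It follows that every subgraph with $t$ vertices has at most $3t$ edges, and hence has a vertex of degree at most 6. The graph is therefore 7-colorable, and $R$ contains an independent set $Z$ with $|Z|\ge|R|/7$.

Every target is $2r$-covered by some point of $O$. If that point is in $Z$, then it is redundant, so the corner of the target has at least two points. This corner contains an edge, and hence a point outside $Z$. □

**Proposition 3.3.** *For some shift, Steps 3 and 4 select at most $|O|$ points.*

*Proof.* Let $R_j$ be the set of redundant points whose band index differs by at most 2 from an integer congruent to $j$ modulo 70. Each redundant point belongs to five of these sets, so we can fix $j$ with
$$
|R_j|\le |R|/14. \tag{1}
$$
Let $E$ and $F$ now denote the unions, over all walls, of the sets found in Step 3.

We first bound $|E|$. For a given wall, consider the points of $O$ that $r$-cover one of its targets. By (L1), they lie in the wall or in an adjacent band. By Proposition 3.1, they give a feasible solution of FreeCover in which only the redundant points are counted. Summing over the walls, we get
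$$
|E|\le|R_j|. \tag{2}
$$

Next, let $(x,c)$ be a pair chosen for a wall. The center $c$ $2r$-covers a target of that wall. Applying (L1) three times shows that $\mathrm{In}(x)$ lies within $3D$ layers of this target, and hence in the wall or its two adjacent bands. Therefore the sets $\mathrm{In}(x)$ are pairwise disjoint over all chosen pairs of all walls. Each of them meets $O$. Pick one point of $O$ from each, and call the resulting set $O_F$. Then $|O_F|=|F|$, and $F$ $2r$-covers every target that $O_F$ $r$-covers.

Take $Z$ from Proposition 3.2, and put
$$
Z'=Z\setminus R_j,\qquad S=O\setminus(O_F\cup Z').
$$
Each point of $O_F$ is at most one band away from a wall, and each point of $Z'$ is at least three bands away from every wall. In particular, these two sets are disjoint.

We claim that $F\cup S$ $2r$-covers $X$. Let $y$ be a target, and let $o\in O$ $r$-cover it. The claim is clear if $o\in S$ or $o\in O_F$. If $o\in Z'$, take a point $o'\in O\setminus Z$ that $2r$-covers $y$. By (L1), $|\lambda(o)-\lambda(o')|\le2D$, so $o'$ is at least two bands away from every wall. Thus $o'\notin O_F$, which gives $o'\in S$ and proves the claim.

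Consequently, $S$ $2r$-covers all targets left for Step 4. No candidate $2r$-covers targets in two different strips, since such targets are separated by a wall of $3D$ layers. Hence the optimal values of the problems in Step 4 add up to at most $|S|$. By (1) and (2), the number of selected points is at most
$$
|E|+|F|+|S|=|O|+|E|-|Z'|\le|O|+2|R_j|-|R|/7\le|O|. \qquad\square
$$

## 4. Algorithmic details

### 4.1. Rounding

**Proposition 4.1.** *Let $\rho>1$ be rational and let $U=3r(m+n)$. In time polynomial in $r$ and the input size, one can compute a map $\varphi:A\cup B\to\{0,\dots,U\}^3$ such that, for all $p,q\in A\cup B$:*

*(a) if $\epsilon(p,q)\le\rho$, then $\varphi(p)$ $r$-covers $\varphi(q)$;*

*(b) if $\varphi(p)$ $2r$-covers $\varphi(q)$, then $\epsilon(p,q)\le\rho^{2+1/r}$.*

*Proof.* We treat each coordinate separately. Sort its values, and start a new *run* whenever the ratio of two consecutive values exceeds $\rho^3$. In a run with smallest value $v_0$, set
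$$
\varphi(v)=\varphi(v_0)+\lfloor r\log_\rho(v/v_0)\rfloor .
$$
The first run starts at 0, and each later run starts $2r+1$ above the end of the preceding one. The map is nondecreasing, and consecutive values have images at most $3r$ apart. It can be computed exactly by comparing $(v/v_0)^r$ with $\rho^0,\dots,\rho^U$.

Let $v$ and $v'$ be the coordinates of $p$ and $q$. If $v'\le v$, both conclusions hold in this coordinate. If $v'>v$, either hypothesis places $v$ and $v'$ in the same run. Then $v'\le\rho v$ gives $\varphi(v')\le\varphi(v)+r$, and $\varphi(v')\le\varphi(v)+2r$ gives $r\log_\rho(v'/v)<2r+1$. □

In Step 1, we obtain $X$ from $\varphi(A\cup B)$ by deleting all points that are dominated by a point of $\varphi(A)$, and we put $C=X\cap\varphi(A)$. Every deleted point is dominated by a point of $C$. If $C$ does not $r$-cover $X$, we discard this value of $\rho$. Otherwise, we have an integer instance.

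### 4.2. Alternating layers

Define the *height* and the *projection* of $q\in\mathbb Z^3$ by
$$
h(q)=\min_{c\in C}\max_i\,(q^i-c^i),\qquad \pi(q)=q-h(q)\mathbf 1 .
$$
Thus $h(q)\le s$ if and only if some candidate $s$-covers $q$. The function $h$ is nondecreasing and satisfies $h(q+\mathbf 1)=h(q)+1$. Hence $h(\pi(q))=0$ and $h(q+e_i)-h(q)\in\{0,1\}$. By the definition of an integer instance, targets have heights between 0 and $r$, and candidates have height 0.

Let $\Omega=\{0,\dots,U+2r\}^3$, and define the *shell*
$$
Q=\{q\in\Omega: 0\le h(q)\le2r\}.
$$
It contains $X$ and all points $c+s\mathbf 1$ with $c\in C$ and $s\in\{0,\dots,2r\}$. If $q\le q'$ are in $Q$, then so is every integer point between them.

Let $G$ be the graph on $\pi(\Omega)$ that joins $\pi(q)$ and $\pi(q+e_i)$ whenever $q,q+e_i\in\Omega$. This graph is connected. It is also planar: the map $q\mapsto(q^1-q^3,q^2-q^3)$ is injective on points of height 0, and it sends the edges of $G$ to edges of the triangular grid with directions $(1,0)$, $(0,1)$ and $(1,1)$.

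The difference $\pi(q+e_i)-\pi(q)$ is either $e_i\ge0$ or $e_i-\mathbf 1\le0$. So the endpoints of each edge of $G$ are comparable. Call a path *ascending* if each vertex dominates the previous one, and *descending* if its reverse is ascending.

Let $V_0$ consist of an arbitrary root vertex. For $t\ge1$, let $V_t\supseteq V_{t-1}$ be the set of vertices reachable from $V_{t-1}$ by an ascending path if $t$ is odd, and by a descending path if $t$ is even. Any two consecutive rounds add a vertex until all have been reached. For $q\in\Omega$, let $\lambda(q)$ be the least $t$ with $\pi(q)\in V_t$.

**Proposition 4.2.** *If $q,q'\in Q$ and $q\le q'$, then $|\lambda(q)-\lambda(q')|\le D$. In particular, (L1) holds.*

*Proof.* If one end of an ascending or descending path is in $V_t$, then the other is in $V_{t+2}$. So the layers of the two ends differ by at most 2.

Walk from $q$ to $q'$ by adding unit vectors. The height increases in at most $2r$ steps. Each of these steps projects to a single edge of $G$, and each of the at most $2r+1$ stretches of constant height projects to an ascending path. The layer therefore changes by at most $2(4r+1)=D$.

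For (L1), take $q=x$ and $q'=c+2r\mathbf 1$, and note that $\pi(q')=c$. □

### 4.3. Decomposition into chains

Recall that a *tree decomposition* of a graph is a tree of vertex sets, called *bags*, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree.

We use the following standard fact (see [16]). Given a connected planar graph with a rooted spanning tree, one can compute in polynomial time a tree decomposition in which each bag is the union of at most three tree paths to the root. To obtain it, triangulate the graph, give each face the paths from its three vertices to the root, and join two faces when they share an edge outside the spanning tree.

For an interval $J$ of layers, let $Q_J=\{q\in Q:\lambda(q)\in J\}$. Two points of $Q_J$ are *neighbors* if they differ by a unit vector.

**Proposition 4.3.** *In time polynomial in $U+r$, one can compute a tree decomposition of the neighbor graph on $Q_J$ such that:*

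*(a) each bag is given as a union of at most $21(2r+1)|J|$ chains;*

*(b) for each $q\in Q_J$, some bag contains $q$, its neighbors, and all points of $Q_J$ with the same projection as $q$.*

*Proof.* Compute each $V_t$ by a graph search from $V_{t-1}$, and give each new vertex as parent the vertex from which it was reached. This defines a spanning tree of $G$. Along a tree path that leaves the root, the layers are nondecreasing, and the edges entering vertices of layer $t$ all ascend or all descend. Hence the vertices of the path in any one layer form a chain.

Apply the fact above to this spanning tree, and replace each bag $Y$ by
$$
Y'=\{q\in Q_J:\pi(q)\in Y\}.
$$
Neighbors project to adjacent vertices of $G$, so this is a tree decomposition of the neighbor graph. The points of $Y'$ that have a given height and layer and project to a given root path form a chain. Thus $Y'$ is a union of at most $3(2r+1)|J|$ chains.

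Finally, add to each $Y'$ all neighbors of its points. The bags containing a point $q$ still form a subtree, because the old subtree of each neighbor meets that of $q$. The new points lie in six translates of the old chains, which gives (a). Any bag with $\pi(q)\in Y$ satisfies (b). □

### 4.4. Dynamic programming

The bags may be large, but a solution leaves only a simple trace on each chain. The principle of bounding the number of states of a bag rather than its size is also used for the tree-independence number [17].

**Proposition 4.4.** *Property (L2) holds.*

*Proof.* We treat FreeCover$(T)$. The problem Cover$(T)$ is solved in the same way, with no pairs allowed.

Let $C_T$ be the set of candidates that $2r$-cover some point of $T$, and let $\mathcal P$ be the set of capturing pairs with center in $C_T$. For $c\in C_T$, and for each target $x$ that occurs in a pair of $\mathcal P$, put
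$$
\mathrm{Down}(c)=\{q\in Q:q\le c+2r\mathbf 1\},\qquad
\mathrm{Up}(x)=\{q\in Q:x\le q,\ h(q)\le r\}.
$$
Extend the $L$ layers containing $T$ by $3D$ layers on each side, and call the resulting interval $J$. By Proposition 4.2, all these sets lie in $Q_J$. Moreover,
$$
\mathrm{Up}(x)\cap\mathrm{Up}(x')\ne\emptyset
\iff
\mathrm{In}(x)\cap\mathrm{In}(x')\ne\emptyset. \tag{3}
$$
Indeed, a point in the left intersection is $r$-covered by a candidate, and that candidate lies in the right intersection. Conversely, if $u$ lies in the right intersection, then $u+r\mathbf 1$ lies in the left one.

A *labeling* gives each $q\in Q_J$ a bit $\alpha(q)$ and a label $\beta(q)$, which is either blank or a pair of $\mathcal P$. It is *valid* if it meets the following conditions, in which only points of $Q_J$ are considered:

1. $\alpha(q)=1$ for all $q\in T$.
2. If $\alpha(q)=1$, then $q=c+2r\mathbf 1$ for some $c\in C_T$, or $\alpha(q+e_i)=1$ for some $i$.
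3. If $\beta(q)=(x,c)$, then $q=x$, or $\beta(q-e_i)=(x,c)$ for some $i$.
4. If $\beta(q)=(x,c)$ and $h(q+e_i)\le r$, then $\beta(q+e_i)=(x,c)$.

Its *cost* is the number of $c\in C_T$ such that $\alpha(c+2r\mathbf 1)=1$ and $\beta(c+r\mathbf 1)$ is not a pair with center $c$.

*From labelings to solutions.* Given a valid labeling, let $E$ be the set of candidates counted in its cost, and take all pairs that occur as labels. If $(x,c)$ occurs, repeated use of condition 3 gives $\beta(x)=(x,c)$. Condition 4 then spreads this label over all of $\mathrm{Up}(x)$. Distinct pairs therefore have disjoint sets $\mathrm{Up}(x)$, and by (3) they form a free family.

By conditions 1 and 2, each target in $T$ is weakly dominated by a point $c+2r\mathbf 1$ with $c\in C_T$ and bit 1. This $c$ is in $E$ or is a center of the family. We obtain a feasible solution whose value is the cost of the labeling.

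*From solutions to labelings.* Given a feasible solution $E,F$, let $\alpha$ be 1 exactly on the union of the sets $\mathrm{Down}(c)$ with $c\in E\cup F$. For each pair $(x,c)$ of the family, let $\beta=(x,c)$ on $\mathrm{Up}(x)$, and leave $\beta$ blank elsewhere. This is well defined by (3). Conditions 1–4 hold, because $Q$ contains every integer point between two of its comparable points.

Since candidates do not dominate each other, $\alpha(c+2r\mathbf 1)=1$ only if $c\in E\cup F$. If $(x,c)$ is in the family, then $c+r\mathbf 1\in\mathrm{Up}(x)$, so $c$ is not counted. The cost is therefore at most $|E|$.

This labeling is *simple* on every chain, in the following sense: $\alpha$ is 1 exactly on an initial segment, and $\beta$ equals a single pair on one interval and is blank elsewhere. Either part may be empty. The claim for $\alpha$ is immediate. For $\beta$, suppose that $q\le q'$ have nonblank labels and that $q\in\mathrm{Up}(x)$. Since $h(q')\le r$, all points between $q$ and $q'$, including $q'$, lie in $\mathrm{Up}(x)$.

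*Optimization.* It suffices to find a valid labeling of least cost among those that are simple on every chain of every bag in Proposition 4.3. A chain has at most $(|Q|+1)^3(|\mathcal P|+1)$ simple labelings, and $|\mathcal P|\le|Q|^2$. As $|J|=L+6D$, each bag has $(U+2r)^{O(r(L+r))}$ labelings to consider.

By Proposition 4.3(b), each instance of conditions 1–4 and each term of the cost involves only points of a single bag. Assign it to one such bag. Root the decomposition and process it from the leaves upwards. For each labeling of a bag that meets the conditions assigned to it, store its own cost plus, for each child, the least stored value of a labeling that agrees with it on the shared points. The least value at the root is the optimum, and backtracking recovers a solution. The time is polynomial in the number of bags and the number of labelings per bag. □

### 4.5. Discussion

We can now combine the parts.

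*Proof of Theorem 2.1.* If $k=n$, return $A$. Otherwise, let $A^*$ be an optimal subset. Since $B$ bounds $A$, every $q\in A\cup B$ has a point $a\in A^*$ with $\epsilon(a,q)\le\epsilon^*$. Taking $q\in A\setminus A^*$ shows that $\epsilon^*>1$. Hence the algorithm tries $\rho=\epsilon^*$.

For this value, $\varphi(A^*)$ $r$-covers $X$ by Proposition 4.1(a). Replacing each of its points by a candidate that weakly dominates it gives at most $k$ candidates that $r$-cover $X$. By Proposition 3.3, the algorithm finds at most $k$ candidates that $2r$-cover $X$.

These candidates also $2r$-cover the points deleted in Step 1, since those points are dominated by points of $C\subseteq X$. Choose one preimage in $A$ for each selected candidate. By Proposition 4.1(b), the resulting set has indicator value at most $(\epsilon^*)^{2+1/r}\le(\epsilon^*)^{2+\delta}$. Adding points does not increase this value.

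Each wall and each strip spans $O(r)$ layers, and $U=3r(m+n)$. The number of subproblems is polynomial in $r(m+n)$, so the time bound follows from Proposition 4.4. □

Table 1 compares the results with earlier work. The algorithm is meant to locate the threshold. The degree of its polynomial is far too high for use inside a heuristic.

| Setting | Attainable exponent | NP-hard exponents |
|---|---|---|
| Two objectives [2–4] | 1 | none |
| Three objectives, $B=A$ [11] | 9 | below $3/2$ |
| Three objectives, $B$ bounds $A$ (including $B=A$) | $2+\delta$, for every fixed $\delta>0$ | below 2 |
| Three objectives, arbitrary $B$ | – | every constant |

Table 1: Exponents for polynomial-time algorithms. The last two rows are proved in this article.

## 5. Lower bounds

We reduce from vertex cover. Bringmann et al. [6] use a similar embedding into a triangular grid for the hypervolume indicator. The representation of an edge by the coordinatewise minimum of its endpoints goes back to Schnyder [14].

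Let $f_i=3e_i-\mathbf 1$ for $i=1,2,3$, so that $f_1+f_2+f_3=0$, and let $\Lambda=\mathbb Zf_1+\mathbb Zf_2$. The coordinates of a point of $\Lambda$ add up to 0 and are congruent modulo 3. Call a finite graph $\Gamma$ with vertices in $\Lambda$ *suitable* if every edge has the form $\{u,u+f_i\}$, and every vertex $u$ has an index $i(u)$ such that $\{u,u+f_{i(u)}\}$ is not an edge.

**Proposition 5.1.** *Vertex cover is NP-hard on suitable graphs with polynomially bounded coordinates.*

*Proof.* Vertex cover is NP-hard on planar graphs of maximum degree 3 [18]. Such a graph can be drawn in polynomial time in a square grid of polynomial size, with its edges as internally disjoint grid paths [19]. Map the grid point $(s,t)$ to $4(sf_1+tf_2)$. Each edge becomes a path in $\Lambda$ whose length is divisible by 4.

On each of these paths, choose the image of one grid edge. It runs from some point $p$ to $p+4f_i$, where $\{i,l\}=\{1,2\}$. Replace the edge $\{p+f_i,p+2f_i\}$ by the two edges through $p+2f_i+f_l$. In the basis $f_1,f_2$, the new vertices are congruent to $(2,1)$ or $(1,2)$ modulo 4, so they lie off the drawing. They are distinct, since each determines $p$ and $i$.

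Every original edge has now been subdivided an even number of times, and subdividing an edge twice raises the vertex cover number by exactly one. The graph is suitable: we can take $i(u)=3$ at the original vertices, and all other vertices have degree 2. □

For an edge $\{u,v\}$ with $v=u+f_i$, let $\mu_{uv}=u+e_i-\mathbf 1$ be the coordinatewise minimum of its endpoints. Its coordinates add up to $-2$. For $w\in\Lambda$ we have
$$
\mu_{uv}\le w\iff w\in\{u,v\}. \tag{4}
$$
To see this, we may take $u=0$ and $i=1$. If $w\ge(0,-1,-1)$, then $w^2,w^3\in\{-1,0,1\}$. These two numbers are congruent modulo 3, so they are equal. Then $w^1=-2w^2\ge0$ leaves only $w=0$ and $w=f_1$. In particular, distinct edges have distinct points $\mu_{uv}$.

*Proof of Theorem 2.2.* Let $\Gamma$ be a suitable graph with vertex set $V$ and at least one edge. We ask whether it has a vertex cover of size $t$, where $1\le t\le|V|$. For a positive integer $M$, define
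$$
a_u=Mu,\qquad g_u=Mu+f_{i(u)},\qquad b_{uv}=M\mu_{uv}+\mathbf 1
$$
for all vertices $u$ and edges $\{u,v\}$. We pass to the multiplicative setting by replacing every coordinate $z$ by $2^z$. The resulting numbers have polynomial length, every value $\epsilon(p,q)$ is an integer power of 2, and $s$-covering corresponds to $\epsilon(p,q)\le2^s$.

(i) Take $M=5$, and let $A=B$ consist of all the points above. Call $u$ the *base* of $a_u$ and $g_u$, and call $\mu_{uv}$ the base of $b_{uv}$. Each point differs from five times its base by a vector with entries in $[-1,2]$. Hence, if $p$ 1-covers $q$, the base of $p$ weakly dominates that of $q$. By (4) and the coordinate sums, only the following cases remain for distinct points.

- The points are $a_u$ and $g_u$. Here $g_u$ 1-covers $a_u$ without dominating it, and $a_u$ does not 1-cover $g_u$.
- We have $q=b_{uv}$ with $v=u+f_i$, and $p\in\{a_u,a_v\}$. The vector $b_{uv}-a_u$ has entry 1 in coordinate $i$ and is negative elsewhere. The vector $b_{uv}-a_v$ is negative in coordinate $i$ and has entry 1 elsewhere. So $a_u$ and $a_v$ both 1-cover $b_{uv}$ without dominating it.
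- We have $q=b_{uv}$ with $v=u+f_i$, and $p\in\{g_u,g_v\}$. Since $i(u)\ne i$, the vector $b_{uv}-g_u$ has entry 2 in coordinate $i$. The vector $b_{uv}-g_v$ has entry 2 in any coordinate other than $i$ and $i(v)$. So neither point 1-covers $b_{uv}$.

Thus the points are mutually nondominated. A subset 1-covers all of them if and only if it contains every $g_u$ and, for each edge, one of $a_u$, $a_v$ and $b_{uv}$. Since $b_{uv}$ can be replaced by $a_u$, such a subset of size $k=|V|+t$ exists exactly when $\Gamma$ has a vertex cover of size $t$.

If the vertex cover exists, then $\epsilon^*\le2$, and an algorithm with exponent $\kappa<2$ returns a subset of value below 4. Otherwise, every $k$-subset has value at least 4. The algorithm would therefore decide vertex cover.

(ii) Given a constant $\kappa$, take $M\ge\kappa$. Let $A$ consist of the points $a_u$, let $B$ consist of the points $b_{uv}$, and let $k=t$. Within each set the coordinate sums are equal, so its points are mutually nondominated.

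The largest entry of $b_{uv}-a_w$ is 1 if $w\in\{u,v\}$. By (4), it is at least $M+1$ otherwise. In particular, no point of $A$ dominates a point of $B$. We get $\epsilon^*=2$ if the vertex cover exists, and $\epsilon^*\ge2^{M+1}>2^\kappa$ if it does not. An algorithm with exponent $\kappa$ would distinguish the two cases. □

## 6. Extensions

The upper bound carries over to problems whose feasible solutions are given implicitly, which is the setting of [8, 11]. Suppose that all objective values are positive rationals. Say that a set of feasible solutions has *ratio* $\rho\ge1$ if, for every feasible objective vector $q$, it contains a solution with objective vector $p$ such that $\epsilon(p,q)\le\rho$. For many problems with a fixed number of objectives, including shortest paths and spanning trees, a set of ratio $1+\gamma$ can be computed in polynomial time for every fixed $\gamma>0$ [20]. Minimization objectives are handled by taking reciprocals.

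**Proposition 6.1.** *Consider a three-objective problem with this property, and let $\rho^*$ be the best ratio of a set of at most $k$ feasible solutions. For fixed $\gamma>0$ and $0<\delta\le1$, a set of at most $k$ feasible solutions with ratio $(1+\gamma)^4(\rho^*)^{2+\delta}$ can be found in polynomial time.*

*Proof.* Compute a set of ratio $1+\gamma$, and let $A$ consist of its nondominated objective vectors. If $|A|\le k$, return the corresponding solutions. Otherwise, apply Theorem 2.1 with $B=A$.

Replacing each solution of an optimal set by a point of $A$ that approximates it shows that $\epsilon^*\le(1+\gamma)\rho^*$. Passing from the reference set $A$ to all feasible solutions loses one more factor $1+\gamma$. The ratio is therefore at most $(1+\gamma)^{3+\delta}(\rho^*)^{2+\delta}$. □

Two cases are not covered by our results. The first is the exponent 2 itself. Proposition 3.3 loses exactly a factor 2, and the term $\delta$ comes only from the rounding that bounds the number of heights in the shell. The second is that of four or more objectives, where the lower bounds still hold (append constant coordinates), but the graph $G$ of Section 4.2 need not be planar.

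## References

[1] E. Zitzler, L. Thiele, M. Laumanns, C. M. Fonseca, V. Grunert da Fonseca, Performance assessment of multiobjective optimizers: An analysis and review, IEEE Transactions on Evolutionary Computation 7 (2) (2003) 117–132.

[2] A. Ponte, L. Paquete, J. Figueira, On beam search for multicriteria combinatorial optimization problems, in: CPAIOR 2012, vol. 7298 of Lecture Notes in Computer Science, Springer, 307–321, 2012.

[3] D. Vaz, L. Paquete, A. Ponte, A note on the ϵ-indicator subset selection, Theoretical Computer Science (2013), doi:10.1016/j.tcs.2013.05.013.

[4] K. Bringmann, T. Friedrich, P. Klitzke, Two-dimensional subset selection for hypervolume and epsilon-indicator, in: GECCO 2014, ACM, 589–596, 2014.

[5] V. Koltun, C. H. Papadimitriou, Approximately dominating representatives, Theoretical Computer Science 371 (3) (2007) 148–154.

[6] K. Bringmann, S. Cabello, M. T. M. Emmerich, Maximum volume subset selection for anchored boxes, in: SoCG 2017; arXiv:1803.00849.

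[7] M. T. M. Emmerich, Three-objective integral R2 subset selection: NP-hardness and submodular approximation, arXiv:2606.26591, 2026.

[8] S. Vassilvitskii, M. Yannakakis, Efficiently computing succinct trade-off curves, Theoretical Computer Science 348 (2005) 334–356.

[9] R. Panigrahy, S. Vishwanathan, An $O(\log^* n)$ approximation algorithm for the asymmetric $p$-center problem, Journal of Algorithms 27 (2) (1998) 259–268.

[10] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer, J. Naor, Asymmetric $k$-center is $\log^* n$-hard to approximate, Journal of the ACM 52 (4) (2005) 538–551.

[11] I. Diakonikolas, M. Yannakakis, Small approximate Pareto sets for biobjective shortest paths and other problems, SIAM Journal on Computing 39 (4) (2009) 1340–1371; arXiv:0805.2646.

[12] D. S. Hochbaum, D. B. Shmoys, A best possible heuristic for the $k$-center problem, Mathematics of Operations Research 10 (2) (1985) 180–184.

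[13] B. S. Baker, Approximation algorithms for NP-complete problems on planar graphs, Journal of the ACM 41 (1) (1994) 153–180.

[14] W. Schnyder, Planar graphs and poset dimension, Order 5 (1989) 323–343.

[15] J. Cardinal, M. Korman, Coloring planar homothets and three-dimensional hypergraphs, Computational Geometry 46 (9) (2013) 1027–1035.

[16] D. Eppstein, Subgraph isomorphism in planar graphs and related problems, Journal of Graph Algorithms and Applications 3 (3) (1999) 1–27.

[17] C. Dallard, M. Milanič, K. Štorgel, Treewidth versus clique number. II. Tree-independence number, Journal of Combinatorial Theory, Series B 164 (2024) 404–442.

[18] M. R. Garey, D. S. Johnson, The rectilinear Steiner tree problem is NP-complete, SIAM Journal on Applied Mathematics 32 (4) (1977) 826–834.

[19] R. Tamassia, I. G. Tollis, Planar grid embedding in linear time, IEEE Transactions on Circuits and Systems 36 (9) (1989) 1230–1234.

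[20] C. H. Papadimitriou, M. Yannakakis, On the approximability of trade-offs and optimal access of web sources, in: FOCS 2000, IEEE, 86–92, 2000.
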